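# A Short Convergence Proof for Episodic Gradient Clipping in Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

EPISODE (Crawshaw, Bao and Liu, 2023) is a federated clipping algorithm that attains linear speedup on nonconvex, $(L_0,L_1)$-smooth problems with heterogeneous data. Its original analysis controls the clients through an almost sure distance bound, a Hessian bound, and two second moment bounds obtained from a recursion. In this paper, we show that one almost sure estimate suffices: during each round, all clients stay in a ball whose radius adapts to the current global gradient. A clipped round then decreases the objective almost surely, and an unclipped round is a single SGD step with a small bias. The resulting proof is self-contained and covers every noise level. It allows larger step sizes and improves the final bound from $3\epsilon$ to $3\epsilon/2$. We also examine the smoothness of the averaged objective, which the original proof uses implicitly. We show that this property cannot be dropped under the original step size, and our theorem gives a valid step size both with and without it.

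## 1 Introduction

The relaxed smoothness condition of Zhang et al. (2019) lets the curvature of a loss grow linearly with its gradient norm, and it explains why clipping helps in training recurrent networks. In Federated Learning (FL), this condition interacts badly with heterogeneous data. Clients that clip separately may cancel each other's progress, and gradients stored from earlier rounds may be far from the current ones.

Crawshaw et al. (2023a) resolved both problems with EPISODE. The algorithm draws fresh gradients at the start of a round and uses them to correct the local updates and to make one clipping decision for the whole round. Their main theorem gives linear speedup and reduced communication at any noise level. Its proof passes through four lemmas, three claims, and three further lemmas imported from Zhang et al. (2020). Much of this work goes into estimating the client drift in expectation, jointly with the random clipping decision.

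We prove the theorem **without any moment estimate of the drift**. Table 1 compares the two arguments. Our contributions are the following.

- We give one pathwise localization lemma, with the same radius for clipped and unclipped rounds. It replaces the first three lemmas of the original analysis and makes the descent inequality a short computation.
- We obtain the theorem of Crawshaw et al. (2023a), under the hypotheses used in their proof, with better constants and a wider range of clipping thresholds. No external lemma is invoked.
- We treat the case in which only the client losses are known to be $(L_0,L_1)$-smooth. The original step size can then fail, and the same proof shows that replacing $L_0$ by $L_0+L_1\kappa$ in one condition repairs it.

**Table 1:** Ingredients of the two proofs. Each column uses the numbering of its own paper.

| Task | Crawshaw et al. (2023a) | This work |
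|---|---|---|
| Auxiliary inequalities | Lemmas 5–7, imported | Lemma 3, proved here |
| Almost sure drift | Lemma 1 | Lemma 1 |
| Hessian bound within a round | Lemma 2 | Not needed |
| Second moment of the drift | Lemma 3 (a recursion and two bounds) | Not needed |
| Clipping probability | Carried through the estimates | Not needed |
| Descent in one round | Lemma 4, Claims 1–3, bounds on two auxiliary functions | Lemma 2 |
| Final bound | $3\epsilon$ | $3\epsilon/2$ |

## 2 Related Work

**Gradient Clipping.** Zhang et al. (2019) introduced relaxed smoothness, and Zhang et al. (2020) sharpened the analysis of clipping under it. Our Lemma 3 is a small-radius version of the local inequalities in the latter paper. Separating large gradients from small ones is standard in this literature; see also Koloskova et al. (2023). The elementary inequality that we use for normalized directions is of the kind found in Cutkosky & Mehta (2020) and Zhang et al. (2020). For unclipped rounds, we use the standard descent computation for biased SGD, as in Ajalloeian & Stich (2020, Lemma 2).

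**Federated Learning.** Karimireddy et al. (2020) used control variates to reduce client drift for smooth objectives. With exact gradients, corrected local steps are known to have drift proportional to the global gradient norm (Mitra et al., 2021). Our Lemma 1 is an analogue for bounded noise, clipping and relaxed smoothness.

Under relaxed smoothness, Liu et al. (2022) treated homogeneous data, Crawshaw et al. (2023b) treated client subsampling, and Demidovich et al. (2024) studied clipping at the server. These results concern other algorithms. Luo et al. (2025) showed that averaging adds a heterogeneity term to $L_0$, and used two exponentials to show that averaging need not preserve $(L_0,L_1)$-smoothness. We borrow their pair of functions for Proposition 1.

The closest work is Crawshaw et al. (2023a), which contains the only earlier proof of the theorem that we know. We keep its induction over local steps and its final comparison with a linear function of the gradient norm. The new ingredient is the radius used in the induction.

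## 3 Problem Setup and Preliminaries

**Notations.** There are $N$ clients, and client $i$ has loss $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)]$ on $\mathbb R^d$. The objective is $f=\frac1N\sum_{i=1}^N f_i$. Round $r$ consists of the $I$ steps in $\mathcal I_r=\{t_r,\dots,t_{r+1}-1\}$, where $t_r=rI$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. A step size restriction with a zero denominator is void.

**Definition 1.** For $a,b\ge0$, a twice differentiable function $\phi$ is *$(a,b)$-smooth* if $\|\nabla^2\phi(x)\|\le a+b\|\nabla\phi(x)\|$ for every $x$.

**Assumption 1.** There are constants $L_0,L_1,\Delta,\sigma,\kappa\ge0$ and $\rho\ge1$ such that, for all $i$ and $x$:

1. $f_i$ is $(L_0,L_1)$-smooth.
2. $f(x_0)-\inf f\le\Delta$, where $x_0$ is the initial point.
3. For $\xi\sim\mathcal D_i$, we have $\mathbb E[\nabla F_i(x;\xi)]=\nabla f_i(x)$, and $\|\nabla F_i(x;\xi)-\nabla f_i(x)\|\le\sigma$ almost surely.
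4. $\|\nabla f_i(x)\|\le\kappa+\rho\|\nabla f(x)\|$.

Averaging the Hessians and using items 1 and 4 shows that $f$ is $(L_0+L_1\kappa,\,L_1\rho)$-smooth. Throughout, we fix a number
$$
\bar L_0\in[0,\,L_0+L_1\kappa]\quad\text{such that } f \text{ is } (\bar L_0,\,L_1\rho)\text{-smooth.}
$$

**Remark.** Crawshaw et al. (2023a) introduce their assumption as one on both the $f_i$ and $f$, although its smoothness item names only the $f_i$. Their proof uses the $(L_0,L_1)$-smoothness of $f$ in its first step, their inequality (2). In their setting we may therefore take $\bar L_0=L_0$. Without any information on $f$ beyond Assumption 1, we may take $\bar L_0=L_0+L_1\kappa$.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Proof Design

Algorithm 1 recalls EPISODE. All samples are independent. As in the original analysis, a round with $\|G_r\|=\gamma/\eta$ is unclipped. We set $0/\|0\|=0$, although the proof shows that this case almost surely does not occur.

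> **Algorithm 1: EPISODE** (Crawshaw et al., 2023a). Given $\eta,\gamma>0$, set $\bar x_0=x_0$. For $r=0,\dots,R$:
>
> 1. Each client draws $\tilde\xi_r^i\sim\mathcal D_i$ and computes $G_r^i=\nabla F_i(\bar x_r;\tilde\xi_r^i)$. Let $G_r=\frac1N\sum_i G_r^i$.
> 2. Each client starts at $x_{t_r}^i=\bar x_r$. For $t\in\mathcal I_r$, it draws $\xi_t^i\sim\mathcal D_i$, forms $g_t^i=\nabla F_i(x_t^i;\xi_t^i)-G_r^i+G_r$, and sets
> $$x_{t+1}^i=\begin{cases}x_t^i-\eta g_t^i&\text{if }\|G_r\|\le\gamma/\eta\quad\text{(unclipped round)},\\ x_t^i-\gamma g_t^i/\|g_t^i\|&\text{otherwise}\quad\text{(clipped round)}.\end{cases}$$
> 3. The server sets $\bar x_{r+1}=\frac1N\sum_i x_{t_{r+1}}^i$.

**Main Challenges.** The original almost sure bound on $\|x_t^i-\bar x_r\|$ has order $\eta I(\sigma+\gamma/\eta)$. It justifies the use of local smoothness, but it does not shrink near a stationary point, even when $\sigma=0$. It is therefore too coarse to give the claimed rate at low noise. For this reason the original proof estimates the drift a second time, in expectation.

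**Proof Design.** We run the induction with the radius
$$2\eta I\min\{\|\nabla f(\bar x_r)\|+3\sigma,\ \gamma/\eta\}.$$
The first entry of the minimum makes the ball small near stationary points. The second offsets the growth of the curvature when the gradient is large. Together they bound the variation of each client gradient by a small multiple of $\|\nabla f(\bar x_r)\|+\epsilon$, which is accurate enough for both types of round. We also condition on the resampled gradients, so that the type of the round is fixed before any expectation is taken.

### 4.2 Main Results

**Theorem 1.** *Let Assumption 1 hold, and fix $A,B\ge3/2$ and $\epsilon>0$. Put $\Gamma=AL_0+BL_1\kappa+BL_1\rho(\sigma+\gamma/\eta)$, and suppose that*
$$
\frac\gamma\eta\ge11\sigma+\frac{5\epsilon}3,\qquad
\eta\le\min\left\{\frac1{60\Gamma I},\ \frac{\epsilon}{180\Gamma I\sigma},\ \frac{N\epsilon^2}{8A\bar L_0\sigma^2}\right\}.\tag{1}
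$$
*Then for every $R\ge0$,*
$$
\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x_r)\|\le\epsilon+\frac{2\Delta}{\epsilon\eta I(R+1)}.
$$
*In particular, the left side is at most $3\epsilon/2$ when $R\ge 4\Delta/(\epsilon^2\eta I)$.*

**Remark 1 (the original theorem).** Theorem 1 of Crawshaw et al. (2023a) asserts the bound $3\epsilon$ for the same range of $R$, under the conditions
$$
\epsilon\le\frac{3AL_0}{5BL_1\rho},\qquad
\frac\gamma\eta=11\sigma+\frac{AL_0}{BL_1\rho},\qquad
\eta\le\min\left\{\frac1{216\Gamma I},\frac{\epsilon}{180\Gamma I\sigma},\frac{N\epsilon^2}{16AL_0\sigma^2}\right\}.\tag{2}
$$
There $B=(e^C-1)/C$ and $A=1+e^C-B$ for some $C\ge1$. Since $1+C/2\le B\le e^C-1$, we have $B\ge3/2$ and $A\ge2$. The first two conditions in (2) give $\gamma/\eta\ge11\sigma+5\epsilon/3$. Hence (2) implies (1) with $\bar L_0=L_0$, and the original theorem follows. So does the version in their appendix, which has $856$ and $8$ in place of $216$ and $16$.

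**Remark 2 (complexity).** For the threshold in (2), we have $\Gamma=2AL_0+BL_1(\kappa+12\rho\sigma)$. With $A,B$ fixed, the largest step size in (1) gives the communication complexity
$$
R=\mathcal O\left(\frac{\Delta\bar L_0\sigma^2}{NI\epsilon^4}+\frac{\Delta(L_0+L_1(\kappa+\rho\sigma))}{\epsilon^2}\Big(1+\frac\sigma\epsilon\Big)\right).
$$

The next result shows that the original theorem does need the smoothness of $f$ discussed in Section 3. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Fix $A,B\ge3/2$ and $M>0$. There is a problem satisfying Assumption 1, with $f$ not $(L_0,L_1)$-smooth, and there are parameters satisfying (2), for which*
$$\liminf_{R\to\infty}\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x_r)\|>M\epsilon.$$

### 4.3 Proof Sketch of Theorem 1

Fix a round $r$ and abbreviate
$$
h=\eta I,\qquad \tau=\gamma/\eta,\qquad u=\nabla f(\bar x_r),\qquad m=\|u\|+3\sigma,\qquad \beta=2\Gamma hm.
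$$
Let $\mathcal B_r$ be the closed ball around $\bar x_r$ of radius $\delta=2h\min\{m,\tau\}$. Condition (1) gives $\Gamma h\le1/60$ and $\Gamma h\sigma\le\epsilon/180$, and by definition $L_1\rho\tau\le\Gamma$. Therefore
$$
\beta\le\frac m{30},\qquad \beta\le\frac{\|u\|+\epsilon}{30},\qquad L_1\delta\le L_1\rho\delta\le\frac1{30}.\tag{3}
$$

The first lemma contains everything we need to know about the local iterates.

**Lemma 1 (localization).** *Under the conditions of Theorem 1, the following hold almost surely for every client $i$.*

*(a) $\|\nabla f_i(y)-\nabla f_i(\bar x_r)\|\le\beta$ for all $y\in\mathcal B_r$.*

*(b) The iterates $x_{t_r}^i,\dots,x_{t_{r+1}}^i$ lie in $\mathcal B_r$, and $\|g_t^i-u\|\le3\sigma+\beta$ for all $t\in\mathcal I_r$.*

In a clipped round $\|u\|\ge10\sigma$, so every local direction is well aligned with $u$. In an unclipped round the corrections cancel in the average, which leaves an SGD step with bias at most $\beta$ and noise variance at most $\sigma^2/(NI)$. Both cases lead to the same inequality. Let $\mathbb E_r$ denote expectation given the samples of all earlier rounds **and** the samples $\tilde\xi_r^1,\dots,\tilde\xi_r^N$.

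**Lemma 2 (descent).** *Under the conditions of Theorem 1, almost surely*
$$
\mathbb E_r[f(\bar x_{r+1})]-f(\bar x_r)\le\frac{h\epsilon}2\big(\epsilon-\|\nabla f(\bar x_r)\|\big).
$$

Summing over the rounds gives Theorem 1. The complete proof is in Appendices A, B and C.1.

## 5 Conclusion

We have derived the convergence of EPISODE from one pathwise bound on the local iterates and one variance computation. Letting the localization radius depend on the current gradient removes the moment analysis of the drift and improves the constants. The proof also shows that the smoothness constant in the linear speedup term is that of the averaged objective. Like the original, it relies on almost surely bounded noise and full client participation.

## A Preliminaries

The noise bound gives $\|G_r^i-\nabla f_i(\bar x_r)\|\le\sigma$, and hence $\|G_r-u\|\le\sigma$. We omit the words "almost surely" below.

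**Lemma 3.** *Let $\phi$ be $(a,b)$-smooth, let $b\|y-x\|\le1/3$, and put $\ell=\frac32(a+b\|\nabla\phi(x)\|)$. Then*
$$
\|\nabla\phi(y)-\nabla\phi(x)\|\le\ell\|y-x\|,\qquad
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac\ell2\|y-x\|^2.
$$

*Proof.* Let $K$ be the maximum of $\|\nabla\phi(\cdot)-\nabla\phi(x)\|$ on the segment $[x,y]$. On this segment $\|\nabla^2\phi\|\le\frac23\ell+bK$, so the mean value inequality gives $K\le\frac23\ell\|y-x\|+K/3$. This proves the first inequality. Applying it at each point of the segment and integrating proves the second. ∎

By (3), Lemma 3 applies to $f$ and to every $f_i$, with $x=\bar x_r$ and any $y\in\mathcal B_r$.

## B Proof of Lemmas in Section 4.3

### B.1 Proof of Lemma 1

(a) We use Lemma 3 and the heterogeneity bound, followed by $\min\{m,\tau\}\le m$ and $\|u\|\min\{m,\tau\}\le m\tau$:
$$
\begin{aligned}
\|\nabla f_i(y)-\nabla f_i(\bar x_r)\|
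&\le\tfrac32(L_0+L_1\kappa+L_1\rho\|u\|)\cdot2h\min\{m,\tau\}\\
&\le\tfrac32(L_0+L_1\kappa+L_1\rho\tau)\cdot2hm\ \le\ \beta.
\end{aligned}
$$

(b) Suppose that $t\in\mathcal I_r$ and $x_t^i\in\mathcal B_r$. Then $g_t^i-u$ equals
$$
[\nabla F_i(x_t^i;\xi_t^i)-\nabla f_i(x_t^i)]+[\nabla f_i(x_t^i)-\nabla f_i(\bar x_r)]+[\nabla f_i(\bar x_r)-G_r^i]+[G_r-u],
$$
so $\|g_t^i-u\|\le3\sigma+\beta$ by (a). In both types of round, the next step has length at most $2\eta\min\{m,\tau\}=\delta/I$:

- If the round is clipped, the length is at most $\eta\tau$, and $\tau<\|G_r\|\le m$.
- If the round is unclipped, the length is at most $\eta(m+\beta)\le\frac{31}{30}\eta m$, and $m\le\tau+4\sigma\le\frac{15}{11}\tau$.

Induction on $t$ now gives $\|x_t^i-\bar x_r\|\le(t-t_r)\delta/I\le\delta$ for $t_r\le t\le t_{r+1}$. ∎

### B.2 Proof of Lemma 2

Under $\mathbb E_r$, the point $\bar x_r$ and the type of the round are fixed. By Lemma 1(b) and convexity, $\bar x_{r+1}\in\mathcal B_r$.

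**Clipped round.** Here $\|u\|\ge\tau-\sigma\ge10\sigma+5\epsilon/3$, so $6\sigma+\epsilon\le\frac35\|u\|$. By the mean value theorem,
$$
f(\bar x_{r+1})-f(\bar x_r)=\langle w,\bar x_{r+1}-\bar x_r\rangle=-\frac\gamma N\sum_{i=1}^N\sum_{t\in\mathcal I_r}\Big\langle w,\frac{g_t^i}{\|g_t^i\|}\Big\rangle,
$$
where $w=\nabla f(y)$ for some $y\in\mathcal B_r$. Averaging Lemma 1(a) over the clients gives $\|w-u\|\le\beta$. With Lemma 1(b) and (3), we obtain
$$
\|g_t^i\|-\|g_t^i-w\|\ \ge\ \|u\|-6\sigma-3\beta\ \ge\ \frac9{10}\|u\|-6\sigma-\frac\epsilon{10}\ \ge\ \frac3{10}\|u\|>0.
$$
Thus $g_t^i\ne0$, and by Cauchy–Schwarz the leftmost expression is at most $\langle w,g_t^i/\|g_t^i\|\rangle$. Since $\gamma I=h\tau\ge\frac53h\epsilon$, we conclude that
$$
f(\bar x_{r+1})-f(\bar x_r)\le-\frac3{10}\gamma I\|u\|\le-\frac{h\epsilon}2\|u\|.
$$

**Unclipped round.** The corrections $G_r-G_r^i$ sum to zero, so $\bar x_{r+1}=\bar x_r-h(v+z)$, where
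$$
v=\frac1{NI}\sum_{i=1}^N\sum_{t\in\mathcal I_r}\nabla f_i(x_t^i),\qquad
z=\frac1{NI}\sum_{i=1}^N\sum_{t\in\mathcal I_r}\big[\nabla F_i(x_t^i;\xi_t^i)-\nabla f_i(x_t^i)\big].
$$
Lemma 1 gives $\|v-u\|\le\beta$. The $NI$ brackets in $z$, ordered first by $t$ and then by $i$, are martingale differences of norm at most $\sigma$. Hence $\mathbb E_r[z]=0$ and $\mathbb E_r\|z\|^2\le\sigma^2/(NI)$.

We apply Lemma 3 to $f$, with $\ell=\frac32(\bar L_0+L_1\rho\|u\|)$. Since $\|u\|\le\tau+\sigma$ and $\bar L_0\le L_0+L_1\kappa$, we have $\ell\le\Gamma$, so $\ell h\le1/2$. Using $\|v+z\|^2\le2\|v\|^2+2\|z\|^2$, we get
$$
\begin{aligned}
\frac{f(\bar x_{r+1})-f(\bar x_r)}h
&\le-\langle u,v+z\rangle+\frac12\|v\|^2+\ell h\|z\|^2\\
&=-\frac12\|u\|^2+\frac12\|v-u\|^2-\langle u,z\rangle+\ell h\|z\|^2.
\end{aligned}
$$
By $\frac32L_1\rho\sigma\le\Gamma$, $\eta/N\le h$ and (1), the last term has expectation at most
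$$
\frac{\ell\eta\sigma^2}N\le\frac{A\bar L_0\eta\sigma^2}N+\Gamma h\sigma\|u\|\le\frac{\epsilon^2}8+\frac{\epsilon\|u\|}{180}.
$$
Taking expectations and using (3) therefore yields
$$
\frac{\mathbb E_r[f(\bar x_{r+1})]-f(\bar x_r)}h\le-\frac{\|u\|^2}2+\frac{\epsilon^2}8+\frac{(\|u\|+\epsilon)^2}{1800}+\frac{\epsilon\|u\|}{180}.
$$
The last two terms sum to at most $(\|u\|^2+\epsilon^2)/8$, so the right side is at most $(\epsilon^2-\|u\|^2)/4$. This is at most $\frac\epsilon2(\epsilon-\|u\|)$, because the difference is $(\epsilon-\|u\|)^2/4$. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 1

Lemma 1 gives $\|\bar x_{r+1}-\bar x_r\|\le2\gamma I$, so each iterate is bounded and all expectations are finite. Taking total expectations in Lemma 2 and summing over $r=0,\dots,R$, we find
$$
-\Delta\le\mathbb E[f(\bar x_{R+1})]-f(x_0)\le\frac{h\epsilon}2\sum_{r=0}^R\big(\epsilon-\mathbb E\|\nabla f(\bar x_r)\|\big).
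$$
Dividing by $h\epsilon(R+1)/2$ and rearranging proves the theorem. ∎

### C.2 Proof of Proposition 1

**The problem.** Take $d=1$, $N=2$, $I=1$ and $x_0=0$. Let $f_1(x)=e^x$, $f_2(x)=e^{-x}$ and $F_i(x;\xi)=f_i(x)+\xi x$, where $\xi$ is a uniform random sign. Then $f=\cosh$, and $|f_i'(x)|\le e^{|x|}\le1+2|\sinh x|$. So Assumption 1 holds with $L_1=\sigma=\kappa=\Delta=1$, $\rho=2$ and any $L_0>0$.

For a large integer $k$, set
$$
\eta=\frac1k,\qquad \epsilon=\frac{5000B}k,\qquad L_0=\frac{10B\epsilon}{3A},\qquad \tau=\frac\gamma\eta=11+\frac{5\epsilon}3.
$$
The first two conditions in (2) hold with equality. For large $k$ we have $\Gamma=B(25+20\epsilon/3)\le26B$. The three entries of the minimum in (2) are then at least $1/(5616B)$, $\frac{5000}{4680}\eta$ and $187\eta$, so (2) holds. Also $f'(0)=0$ and $f''(0)=1>L_0$ for large $k$, so $f$ is not $(L_0,L_1)$-smooth.

**The lower bound.** Put $s_r=|f'(\bar x_r)|\ge|\bar x_r|$ and $z_r=(\xi_r^1+\xi_r^2)/2$. In every round,
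$$
|\bar x_{r+1}-\bar x_r+\eta z_r|\le2\eta s_r.
$$
Indeed, the left side equals $\eta s_r$ in an unclipped round. In a clipped round it is at most $\eta(\tau+1)$, while $s_r\ge\tau-1\ge10$. Summing over $k$ consecutive rounds gives
$$
\frac1k\Big|\sum_{j=r}^{r+k-1}z_j\Big|\le s_r+s_{r+k}+\frac2k\sum_{j=r}^{r+k-1}s_j.\tag{4}
$$

A sum $S$ of $n$ independent uniform signs has $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$. Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ then gives $\mathbb E|S|\ge\sqrt{n/3}$. With $n=2k$, the left side of (4) has expectation at least $1/\sqrt{6k}$.

Now sum (4) over $r=0,\dots,R-k$. Each $s_j$ receives total weight at most $4$, so
$$
\liminf_{R\to\infty}\frac1{R+1}\sum_{r=0}^R\mathbb E[s_r]\ge\frac1{4\sqrt{6k}}.
$$
This exceeds $M\epsilon=5000BM/k$ for all sufficiently large $k$. ∎
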